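# Instance-Optimal Differential Privacy for SQL Joins with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private mechanisms for SQL joins have had to choose between cost and accuracy. Elastic sensitivity runs on any database at almost no cost, but its error can exceed the best possible by a polynomial factor. Mechanisms that approach the best possible error solve linear programs with a variable for every row of the join.

This paper removes that trade-off up to polylogarithmic factors in cost. We present FADE, a pure differentially private mechanism for counts and sums over arbitrary joins, under tuple-level or user-level privacy. On every database its error is within a factor $O(\log\log M)$ of the optimum over nearby sub-databases, where $M$ bounds the size of the join. No mechanism achieves a smaller factor. FADE reads the data only through $O(r\log^3M)$ ordinary `GROUP BY` queries, where $r$ bounds the number of users in a joined row.

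FADE also need not enumerate the join. It takes nearly linear time on every acyclic join, and matrix multiplication time for node-private triangle counting. We extend it to histograms and `COUNT(DISTINCT)`, and give evidence that instance optimality is computationally out of reach for the latter.

## 1. Introduction

Analysts reach sensitive data through SQL, and most of their queries contain joins. A join lets one individual affect arbitrarily many output rows, so a useful private mechanism must adapt its noise to the actual database.

Johnson, Near and Song [1] studied 8.1 million production queries and concluded that such a mechanism must handle general joins and work with unmodified databases. Their system, FLEX, does this for equijoins by bounding local sensitivity with precomputed frequencies of join keys. They noted that other joins could be handled by querying the database for more information.

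Later work obtained nearly optimal error on every database [7, 8], at a high cost. When a joined row belongs to several users, these mechanisms export the entire join and solve linear programs over it. An acyclic join of $m$ tables with $N$ rows each can be counted in linear time, yet it may have $N^m$ rows. Recent work reduces the cost by sampling the join [10], or gives fast algorithms for sums over the edges of a graph and leaves hypergraphs open [11].

This paper shows that optimal accuracy costs only a polylogarithmic factor more than the non-private answer. We measure accuracy by $\Delta_k(x)$, the largest drop in the answer when $k$ users are deleted from the database $x$. Every $\epsilon$-differentially private mechanism has error $\Omega(\Delta_{\lceil1/\epsilon\rceil}(x))$ on $x$ or on a nearby sub-database.

**Contributions.** We make four contributions.

1. We introduce *soft deletion*, a Lipschitz extension of join aggregates with constant stretch. It is computed by $O(r\log^2M)$ SQL aggregates, however skewed the data (Theorem 1).

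2. We use it to build FADE, an $\epsilon$-differentially private mechanism with error $O(\Delta_k(x))$ for $k=O(\epsilon^{-1}\log\log M)$ (Theorem 2). Its cost does not depend on $\epsilon$. Its optimality ratio is $O(\log\log M)$, which is best possible (Theorem 5).

3. We show that any arithmetic circuit for the weighted non-private count yields an implementation of nearly the same size (Theorem 3). For acyclic joins the time is nearly linear in the data and polynomial in the query, although computing their local sensitivity is NP-hard [4].

4. We extend FADE to histograms, with a number of queries independent of the number of bins (Theorem 4). Our guarantees also cover `DISTINCT` and `EXISTS`, against a weaker benchmark. Under the planted dense subgraph conjecture, some weakening is necessary (Theorem 6).

Section 2 states the requirements and reviews existing mechanisms. Section 3 defines and analyzes soft deletion, and Section 4 presents FADE. Section 5 evaluates it against lower bounds, and Section 6 covers related work. The results are theoretical: we have not optimized constants, and we report no experiments.

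## 2. Requirements for Optimal and Practical Privacy

We keep the two requirements of [1], widen the second, and add two more.

- **Requirement 1: Compatibility.** The mechanism reads the data through standard SQL.
- **Requirement 2: General joins.** It supports self joins, many-to-many joins and arbitrary join conditions.
- **Requirement 3: Instance optimality.** Its error on every database $x$ is close to $\Delta_{\lceil1/\epsilon\rceil}(x)$.
- **Requirement 4: Low overhead.** Its cost is close to that of the non-private answer.

### 2.1 Existing Mechanisms

Table 1 compares general-purpose mechanisms. Here $LS$ is the local sensitivity. It is at least $\Delta_1$, and it can be large even when the join is empty.

**Table 1: Error at constant failure probability, and cost when joined rows have several owners.**

| Mechanism | Error | Work beyond the query |
|---|---|---|
| Elastic sensitivity [1] | $\Omega(LS/\epsilon)$ | precomputed metrics |
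| Residual sensitivity [3] | $\Omega(LS/\epsilon)$ | aggregates over sub-joins |
| R2T [7] | $O(\Delta_1\epsilon^{-1}\log M\log\log M)$ | LPs over all joined rows |
| OPT² [7] | $O(\Delta_1\epsilon^{-1}\log\log\Delta_1)$ | LPs over all joined rows |
| Shifted Inverse [8] | $O(\Delta_k)$, $k=O(\epsilon^{-1}\log M)$ | LPs over all joined rows |
| FADE (this work) | $O(\Delta_k)$, $k=O(\epsilon^{-1}\log\log M)$ | $O(r\log^3M)$ SQL aggregates |

**Residual sensitivity.** Dong and Yi [3] tighten elastic sensitivity under tuple-level privacy. Their mechanism is optimal over neighborhoods that include insertions, a weaker guarantee than Requirement 3.

**R2T, OPT² and Shifted Inverse.** These are the closest mechanisms in accuracy. OPT² already has a doubly logarithmic factor, and it needs no public bound $M$. Its guarantee scales with $\Delta_1/\epsilon$, which on skewed data can exceed $\Delta_{\lceil1/\epsilon\rceil}$ by a factor $1/\epsilon$. None of the three meets Requirement 4.

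**Elastic sensitivity.** FLEX sees only the true answer, the database size and the maximum frequencies. No better analysis of that information can meet Requirement 3.

**Proposition 1.** *Consider an $(\epsilon,\delta)$-private mechanism for $|R(A)\bowtie S(A,B)\bowtie T(B)|$ under tuple-level privacy, with $\epsilon\le1$. Suppose it sees only the true answer, the table sizes and the maximum frequency of each column. Then there are arbitrarily large databases, with $N$ rows and $\Delta_k\le k$ for all $k$, on which its error is $\Omega(N)$ with probability at least $(1-\delta)/(1+e)$.*

*Proof.* In $x_0$, let $R$ hold $d$ copies of $a$ and $T$ hold $d$ copies of $b$. Give each of the three tables $d^2$ further tuples with fresh values. Let $x_1$ add $(a,b)$ to $S$. Obtain $x_2$ from $x_1$ by linking the further tuples into $d^2$ disjoint chains and replacing $(a,b)$ with fresh values.

The mechanism has the same view of $x_1$ and $x_2$, and $x_0$ is a neighbor of $x_1$. The answers on $x_0$ and $x_2$ are $0$ and $d^2$. If the error reaches $d^2/2$ with probability at most $p$ on both, privacy gives $1-p\le ep+\delta$. Both databases have $O(d^2)$ rows and $\Delta_k\le k$. ∎

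## 3. Soft Deletion

### 3.1 Motivation

The standard Lipschitz extension of a join count is a linear program [5, 6, 7]. Its dual deletes a fraction $y_u$ of each user $u$ at price $\tau y_u$, and pays for whatever remains of each joined row. The optimum has sensitivity $\tau$.

To preserve this sensitivity, a solver needs *additive* error $O(\tau)$. With $n$ users that can mean relative error about $1/n$. The usual parallel approximation algorithms [24] need polynomially many rounds for such accuracy.

We make two changes. First, since each $y_u$ is bounded, a quadratic term can be added to its price at only a constant cost in sensitivity. Second, we smooth the cost of each row so that the curvature at a user is proportional to that user's remaining contribution. A user with high curvature then offers proportionally high progress. As a result, one fixed step size gives geometric convergence on every database.

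### 3.2 Background

**Users and neighbors.** A database $x$ has a set $U$ of users, and each private row has one or more owners. We write $x-S$ for the database without the users in $S$ and the rows they own. Two databases are neighbors if they differ by deleting one user. Replacing a user, as in [1], takes two such steps. Tuple-level privacy treats every tuple as a user, and node privacy treats every vertex as one.

A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal K(x)\in E]\le e^\epsilon\Pr[\mathcal K(x')\in E]+\delta$ for all neighbors $x,x'$ and events $E$. We omit $\delta$ when it is zero, and assume $\epsilon\le1$.

**Definition 1 (Positive query).** A positive query assigns to $x$ a set of *results* $o$. Each result has a fixed positive integer weight $w_o$ and a nonempty multiset $W_o$ of *witnesses*. A witness is a list of between $1$ and $r$ users. Passing to $x-S$ removes exactly the witnesses that meet $S$ and the results left without a witness. The answer is $f(x)=\sum_ow_o$. A *join query* is a positive query with one witness per result.

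A `COUNT` or nonnegative integer `SUM` over an inner join is a join query, whatever its join and selection conditions. The witness of a joined row lists its owners. With `DISTINCT`, `UNION` or `EXISTS`, a result has one witness per derivation. Results with an entirely public derivation can be counted exactly, so we set them aside.

Let $\mu_{pu}$ be the number of times $u$ occurs in the witness $p$, and let $\mu\le r$ bound these numbers. **Listing each owner once gives $\mu=1$.** Repetitions are allowed only for use in Section 4.2.

We assume a public number $M\ge100$ that bounds $|U|$, $r$ and $\sum_ow_o|W_o|$ on every admissible database. Sub-databases of admissible databases are admissible. For a count over $m$ tables of at most $N$ rows, $\log M=O(m\log N)$.

**Definition 2 (Deletion loss).**
$$\Delta_k(x)=\max_{|S|\le k}\ \sum_ow_o\,\frac{|\{p\in W_o:\ p\text{ meets }S\}|}{|W_o|}.$$

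For join queries this equals $\max_{|S|\le k}\big(f(x)-f(x-S)\big)$. In general it is an upper bound on that quantity. Splitting $S$ into parts shows $\Delta_k\le\lceil k/j\rceil\Delta_j$.

### 3.3 Definition of Soft Deletion

Set $\lambda=6\ln M$ and $\eta=M^{-3}$. Thresholds $\tau$ always lie in $[M^{-2}/2,\,4M^2]$, so $\eta\le\tau/50$. For a vector $y$ indexed by users, write $y(p)=\sum_u\mu_{pu}y_u$.

**Definition 3 (Soft deletion).** For $a\in\{1,2\}$ and $y\in[0,3]^U$, let
$$Z_o(y)=\sum_{p\in W_o}e^{\lambda(a-y(p))},\qquad \Phi_a(y)=\frac1\lambda\sum_ow_o\ln\big(1+Z_o(y)\big).$$
Let $\psi(t)=t+t^2/6$ and $\Psi(y)=\sum_u\psi(y_u)$, and define
$$J_{a,\tau}(y)=\Phi_a(y)+\tau\Psi(y),\qquad V_{a,\tau}(x)=\min_{y\in[0,3]^U}J_{a,\tau}(y).$$
The *softly truncated answer* is $V_{2,\tau}-V_{1,\tau}$.

At $y=0$, a result contributes about $w_o(a+\lambda^{-1}\ln|W_o|)$ to $\Phi_a$. Taking the difference cancels the second term.

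**Loads and probes.** The function $\Phi_a$ is convex. Define
$$\pi_p(y)=\frac{e^{\lambda(a-y(p))}}{1+Z_o(y)}\quad(p\in W_o),\qquad \ell_u(y)=\sum_ow_o\sum_{p\in W_o}\mu_{pu}\pi_p(y).$$
We call $\ell_u=-\partial\Phi_a/\partial y_u$ the *load* of $u$. A *probe* takes $y$ and returns all the loads, or the value $\Phi_a(y)$, to additive accuracy $M^{-8}$.

**The iteration.** Set $\gamma=1/(24\lambda r)$ and start from $y=0$. Repeat the following update, for all users at once, $\lceil(2/\gamma)\ln(6M/\eta)\rceil=O(r\log^2M)$ times:
$$y_u\leftarrow(1-\gamma)y_u+\gamma b_u,\qquad b_u=\min\{3,\ \max\{0,\ 3(\ell_u(y)/\tau-1)\}\}.\tag{1}$$
Let $\hat y$ be the final point, and let $\tilde V_{a,\tau}$ be the computed value of $J_{a,\tau}(\hat y)$. Put $F_\tau=\tilde V_{2,\tau}-\tilde V_{1,\tau}$.

### 3.4 Example: Counting Triangles

Let `Tri(u1,u2,u3)` be the analyst's three-way self join, with vertices as users. Store $y$ in a temporary table `Y(u,y)`. A probe is then:

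```sql
SELECT own.u, SUM(1/(1 + EXP(:lambda*(A.y + B.y + C.y - :a))))
FROM Tri JOIN Y A ON A.u = u1
         JOIN Y B ON B.u = u2
         JOIN Y C ON C.u = u3
CROSS JOIN UNNEST(ARRAY[u1,u2,u3]) AS own(u)
GROUP BY own.u
```

In general, a probe is the original join followed by $r$ key lookups and a grouping by owner. When results have several witnesses, one window sum supplies $Z_o$. The mechanism holds one number per user, and none of these numbers is released.

### 3.5 Soft Deletion is an Efficient Lipschitz Extension

We prove three lemmas, on sensitivity, bias and convergence.

**Lemma 1.** *If $x=x'-\{v\}$, then $0\le V_{a,\tau}(x')-V_{a,\tau}(x)\le4.5\tau+\eta$.*

*Proof.* Removing $v$ and its witnesses can only lower $J_{a,\tau}$, which gives the first inequality.

For the second, extend the minimizer for $x$ by $y_v=3$. The penalty grows by $\tau\psi(3)=4.5\tau$. Each new witness adds at most $e^{\lambda(a-3)}\le M^{-6}$ to its $Z_o$, and hence to $\ln(1+Z_o)$. So $\Phi_a$ grows by at most $M^{-5}\le\eta$. ∎

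**Lemma 2.** *Let $B_{a,\tau}=\Phi_a(0)-V_{a,\tau}$. Then*
$$|V_{2,\tau}-V_{1,\tau}-f(x)|\le B_{2,\tau}+\eta.$$
*If $\tau\ge\mu\Delta_1(x)$, then $B_{2,\tau}=0$.*

*Proof.* For $n\ge1$, the number $\lambda^{-1}\ln\frac{1+ne^{2\lambda}}{1+ne^\lambda}$ lies in $[1-e^{-\lambda},1]$. Hence $\Phi_2(0)-\Phi_1(0)$ is within $\eta$ of $f(x)$.

Let $\theta_o\le1$ be the average of $e^{-\lambda y(p)}$ over $W_o$. Then
$$\Phi_a(0)-\Phi_a(y)=\frac1\lambda\sum_ow_o\ln\frac{1+Z_o(0)}{1+\theta_oZ_o(0)}.\tag{2}$$
Each term is nondecreasing in $Z_o(0)$, and so in $a$. Thus $0\le B_{1,\tau}\le B_{2,\tau}$, and the first claim follows.

Finally, $\pi_p(0)\le1/|W_o|$, so $\ell_u(0)\le\mu\Delta_1$. If this is at most $\tau$, the gradient of the convex function $J_{2,\tau}$ at $0$ is nonnegative. Then $0$ is a minimizer. ∎

**Lemma 3.** *On every database, $J_{a,\tau}(\hat y)\le V_{a,\tau}+\eta$ and $|\tilde V_{a,\tau}-V_{a,\tau}|\le\eta$.*

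*Proof.* Drop the subscripts, and first suppose that probes are exact. Fix $y$ and write $\ell_u=\ell_u(y)$. The point $b_u$ in (1) minimizes $h_u(t)=\tau\psi(t)-\ell_ut$ over $[0,3]$. Put
$$d=b-y,\qquad g_u=h_u(y_u)-h_u(b_u),\qquad\Gamma=\sum_ug_u.$$

**Step 1: $\Gamma$ bounds the remaining error.** By convexity of $\Phi$, every $z\in[0,3]^U$ satisfies
$$J(z)\ge J(y)+\sum_u\big(h_u(z_u)-h_u(y_u)\big)\ge J(y)-\Gamma.$$
Hence $\Gamma\ge J(y)-V$.

**Step 2: $\Gamma$ bounds the curvature.** Since $h_u$ is quadratic,
$$g_u=h_u'(b_u)(y_u-b_u)+\tau d_u^2/6.$$
The first term is nonnegative by optimality of $b_u$. If $\ell_u\ge2\tau$, then $b_u=3$ and this term equals $(\ell_u-2\tau)|d_u|$. Using $|d_u|\le3$,
$$\ell_ud_u^2\le2\tau d_u^2+3(\ell_u-2\tau)_+|d_u|\le12g_u.\tag{3}$$

**Step 3: One update.** For each result, regard $(\pi_p)_{p\in W_o}$ as a probability distribution, with the missing mass on a null outcome of value $0$. The second derivative of $\lambda^{-1}\ln(1+Z_o)$ in direction $d$ is $\lambda$ times the variance of $d(p)$. It is therefore at most $\lambda\sum_p\pi_pd(p)^2$.

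Cauchy–Schwarz gives $d(p)^2\le r\sum_u\mu_{pu}d_u^2$. So at any point $z$, the second derivative of $\Phi$ in direction $d$ is at most $\lambda r\sum_u\ell_u(z)d_u^2$.

Between $y$ and $y+\gamma d$, each exponent $\lambda y(p)$ moves by at most $3\lambda r\gamma=1/8$. Each load therefore grows by a factor of at most $e^{1/4}<2$. Taylor's theorem for $\Phi$, convexity of $\Psi$ and (3) give
$$J(y+\gamma d)\le J(y)-\gamma\Gamma+\gamma^2\lambda r\sum_u\ell_ud_u^2\le J(y)-\gamma\Gamma/2.$$
By Step 1, each update multiplies $J(y)-V$ by at most $1-\gamma/2$. Initially $J(0)-V\le\Phi(0)\le3M$, so the final error is at most $\eta/2$.

**Step 4: Inexact probes.** An error of $M^{-8}$ in the loads moves each updated coordinate by at most $3\gamma M^{-8}/\tau$. On the box, $\|\nabla J\|_1\le M^2+2\tau M$. Each update thus gains an error of at most $12\gamma M^{-4}$ in $J$. Under the contraction these errors sum to at most $24M^{-4}<\eta/4$. The last probe adds $M^{-8}$. Rounding the iterates to $O(\log M)$ bits is absorbed in the same way. ∎

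**Theorem 1.** *For every positive query, $F_\tau$ is computed with $O(r\log^2M)$ probes and has global sensitivity at most $5\tau$. It satisfies $|F_\tau(x)-f(x)|\le B_{2,\tau}+3\eta$, and $B_{2,\tau}=0$ whenever $\mu\Delta_1(x)\le\tau$.*

*Proof.* By Lemmas 1 and 3, adding a user changes each $\tilde V_{a,\tau}$ by an amount in $[-2\eta,\ 4.5\tau+3\eta]$. This interval has length at most $5\tau$. The remaining claims follow from Lemmas 2 and 3. ∎

Take $\mu=1$ and $\tau\ge1$, and round $F_\tau$ to the nearest integer. The result is $6\tau$-Lipschitz everywhere and equals $f$ whenever no user contributes more than $\tau$. On an explicitly listed hypergraph of bounded rank, it takes nearly linear time. This answers the Lipschitz extension part of the hypergraph question in [11], with constant stretch.

## 4. FADE: Optimal Differential Privacy for SQL Joins

FADE privately selects $\tau$ and then releases $F_\tau$ with noise. The selection uses the score
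$$s(\tau)=\frac{V_{2,\tau}-V_{2,\tau/2}}{\tau},$$
which estimates how many users are deleted at price $\tau$. Let $\tilde s(\tau)$ be the same expression with $\tilde V$ in place of $V$. Then $|\tilde s-s|\le1$. Both scores have sensitivity at most $5$, by the argument in Theorem 1.

**Definition 4 (FADE mechanism).** Given $\epsilon$ and a failure probability $\beta$, let
$$k=\lceil\epsilon^{-1}\ln(14\ln M/\beta)\rceil.$$
If $k>M$, output $0$. Otherwise let $\tau_i=2^iM^{-2}$ for $0\le i\le I=\lceil\log_2(2M^4)\rceil$, and proceed as follows.

1. Draw independent $\nu\sim\mathrm{Lap}(20/\epsilon)$ and $\nu_0,\dots,\nu_I\sim\mathrm{Lap}(40/\epsilon)$.
2. Let $\tau$ be the first $\tau_i$ with $\tilde s(\tau_i)+\nu_i\le100k+\nu$, or $\tau_I$ if there is none.
3. Release $F_\tau(x)+\mathrm{Lap}(10\tau/\epsilon)$, rounded to the nearest integer.

### 4.1 Proof of Correctness

We first compare soft deletion with the deletion of $k$ whole users. Let $c_o(y)$ be the average of $\min\{3,y(p)\}$ over $p\in W_o$.

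**Lemma 4.** *For every $y\in[0,3]^U$ and integer $k\ge1$,*
$$\Phi_2(0)-\Phi_2(y)\ \le\ 2\sum_ow_oc_o(y)\ \le\ 4\mu\Delta_k\max\{3,\ \|y\|_1/k\}.$$

*Proof.* Let $w_oD_o$ be the contribution of $o$ to (2), with $a=2$. Then $D_o\le\lambda^{-1}\ln(1+Me^{2\lambda})\le3$, and also $D_o\le\lambda^{-1}\ln(1/\theta_o)$. Let $\kappa$ be the fraction of witnesses of $o$ with $y(p)>3$.

**Case $\kappa\ge1/2$.** Here $D_o\le3\le6\kappa\le2c_o$.

**Case $\kappa<1/2$.** Let $\bar y$ be the mean of $y(p)$ over the other witnesses. Jensen's inequality gives $\theta_o\ge(1-\kappa)e^{-\lambda\bar y}$. Hence
$$D_o\le2\kappa+\bar y\le2\big(3\kappa+(1-\kappa)\bar y\big)=2c_o.$$

This proves the first inequality. For the second, put $K=\max\{3k,\|y\|_1\}$. Form $S$ from $k$ independent draws. Each draw picks $u$ with probability $y_u/K$, and picks nobody with the remaining probability. A witness $p$ meets $S$ with probability at least
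$$1-e^{-ky(p)/(\mu K)}\ \ge\ \frac12\min\Big\{1,\frac{ky(p)}{\mu K}\Big\}\ \ge\ \frac{k}{2\mu K}\min\{3,y(p)\}.$$
Taking the expectation of the sum in Definition 2 gives $\Delta_k\ge\frac{k}{2\mu K}\sum_ow_oc_o(y)$. ∎

**Lemma 5.** *(a) If $J_{2,\tau}(y)\le V_{2,\tau}+\eta$, then $\|y\|_1\le2s(\tau)+1$.*

*(b) Run steps 1 and 2 with any integer $k\ge\epsilon^{-1}\ln(14\ln M/\beta)$. With probability at least $1-\beta/2$, the selected threshold satisfies*
$$s(\tau)\le181k\qquad\text{and}\qquad\tau\le\max\{M^{-2},\ 16\mu\Delta_k/k\}.$$

*Proof.* (a) We have
$$V_{2,\tau/2}\le J_{2,\tau}(y)-\tfrac\tau2\Psi(y)\le V_{2,\tau}+\eta-\tfrac\tau2\|y\|_1.$$
Rearranging gives the claim.

(b) There are $I+2\le7\ln M$ noise variables. Each exceeds $40k$ in magnitude with probability at most $e^{-\epsilon k}$. With probability at least $1-\beta/2$ none does, and we assume this.

A threshold that passes the test then has $s\le181k$, and one that fails has $s\ge19k$. Since $\tau_I/2\ge M^2\ge\mu\Delta_1$, Lemma 2 gives $s(\tau_I)=0$. So some threshold passes.

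If $\tau\ne\tau_0$, then $\sigma=\tau/2$ failed. Let $y$ minimize $J_{2,\sigma/2}$. From $V_{2,\sigma}\le V_{2,\sigma/2}+\frac\sigma2\Psi(y)$ we get $\Psi(y)\ge2s(\sigma)\ge3k$. Comparing $y$ with $0$ and applying Lemma 4,
$$\tfrac\sigma2\Psi(y)\le\Phi_2(0)-\Phi_2(y)\le4\mu\Delta_k\Psi(y)/k.$$
Thus $\tau=2\sigma\le16\mu\Delta_k/k$. ∎

**Main theorem.** The two lemmas bound both the bias and the noise by $\Delta_k$.

**Theorem 2.** *For every positive query, FADE is $\epsilon$-differentially private and makes $O(r\log^3M)$ probes in $O(r\log^2M)$ rounds. On every database $x$, with probability at least $1-\beta$,*
$$|\mathrm{FADE}(x)-f(x)|\le C\mu\,\Delta_k(x),\qquad k=\lceil\epsilon^{-1}\ln(14\ln M/\beta)\rceil.$$
*Here $C$ is an absolute constant, and $\mu=1$ when owners are listed once.*

*Proof.* If $k>M$, then $\Delta_k=f(x)$ and the output $0$ suffices. Assume $k\le M$.

**Privacy.** Steps 1 and 2 are the AboveThreshold algorithm for scores of sensitivity $5$, with signs reversed. They are $\epsilon/2$-private [12, Theorem 3.23]. Step 3 is $\epsilon/2$-private by Theorem 1.

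**Cost.** There are $O(\log M)$ pairs $(a,\tau)$, and their iterations can run side by side.

**Accuracy.** With probability at least $1-\beta$, the bounds of Lemma 5(b) hold and the final noise has magnitude at most
$$10\tau k\le160\mu\Delta_k+10/M.$$
By Lemma 5(a), the minimizer $y$ of $J_{2,\tau}$ has $\|y\|_1\le363k$. By Lemma 4,
$$B_{2,\tau}\le\Phi_2(0)-\Phi_2(y)\le1452\mu\Delta_k.$$
So the error before rounding is at most $1612\mu\Delta_k+11/M$.

If $f(x)=0$, this is below $1/2$ and rounding gives the exact answer. Otherwise $\Delta_k\ge1/M$. Since $f(x)$ is an integer, rounding at most doubles the error. ∎

### 4.2 Efficiently Calculating the Probes

Fast counting algorithms never list the joined rows. Probes need not list them either. The *provenance polynomial* [19] of a join query is
$$P_x(z)=\sum_pw_p\prod_uz_u^{\mu_{pu}},$$
where $p$ ranges over the joined rows. It is the non-private answer with a weight attached to each user.

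**Theorem 3.** *Given a division-free arithmetic circuit of size $T$ for $P_x$, FADE can be run in $(T+|U|)\cdot\mathrm{poly}(r,\log M)$ arithmetic operations.*

*Proof.* For a join query, $\pi_p=\sigma(y(p))$, where $\sigma(t)=1/(1+e^{\lambda(t-a)})$ and $y(p)\in[0,3r]$. We approximate $\sigma$ by a polynomial and then compute moments.

**Approximation.** We use Bernstein's bound [17, Theorem 8.2]. Suppose a function is analytic and bounded by $1$ in the Bernstein ellipse of parameter $\rho$ around an interval. Then its Chebyshev interpolant of degree $D$ has error at most $4\rho^{-D}/(\rho-1)$ on that interval.

When $|\mathrm{Im}\,t|\le3/(2\lambda)$, the number $e^{\lambda(t-a)}$ has positive real part, so $\sigma$ is analytic and $|\sigma(t)|\le1$. This strip contains the ellipse around $[0,3r]$ with $\rho=1+1/(\lambda r)$. Degree $D=O(r\log^2M)$ therefore gives error at most $M^{-11}$.

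The function $\lambda^{-1}\ln(1+e^{\lambda(a-t)})$ has derivative $-\sigma$. Integrating the interpolant approximates it within $3rM^{-11}$, in degree $D+1$. Summed over the rows, both errors are at most $M^{-8}$. It remains to compute
$$\sum_pw_p\,y(p)^j\qquad\text{and}\qquad\sum_pw_p\,\mu_{pu}\,y(p)^j\qquad(u\in U,\ 0\le j\le D+1).$$

**Moments.** By the Baur–Strassen theorem [16], a circuit of size $O(T+|U|)$ computes $P_x$ and all the polynomials $z_u\,\partial P_x/\partial z_u$. Evaluate it on power series in $X$, truncated after degree $D+1$, at $z_u=e^{y_uX}$. The outputs are
$$\sum_pw_p\,e^{y(p)X}\qquad\text{and}\qquad\sum_pw_p\,\mu_{pu}\,e^{y(p)X}.$$
Their coefficients of $X^j$ are the required moments divided by $j!$. Each gate costs $O(D^2)$ operations. ∎

**Corollary 1.** *The guarantee of Theorem 2 is achieved at the following costs.*

1. *Counting an acyclic equijoin of query size $m$ on $N$ rows, under tuple-level privacy, takes time $N\cdot\mathrm{poly}(m,\log N)$. Here $\mu$ is the largest number of occurrences of one table.*
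2. *Counting a fixed equijoin of fractional hypertree width $\mathrm{fhw}$ takes time $\tilde O(N^{\mathrm{fhw}})$, under tuple-level or user-level privacy. Here each input row has $O(1)$ listed owners, and $\mu=O(1)$.*
3. *Node-private triangle counting on $n$ vertices takes $n^{\omega+o(1)}$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. Here $\mu=1$.*

*Proof.* Annotate each input row with the product of its owners' variables. The sum-product algorithms of [18] build circuits for $P_x$ within the first two bounds. The gates of these circuits are counts of sub-joins, so the series in Theorem 3 have coefficients of $\mathrm{poly}(r,\log M)$ bits. For triangles, $P_x(z)=\frac16\mathrm{tr}\big((\mathrm{diag}(z)A)^3\big)$, where $A$ is the adjacency matrix. ∎

### 4.3 Histograms

Now let each result carry a label from a public list of bins. Running FADE on each bin would divide the privacy budget among them. We instead show that a single soft deletion stabilizes all bins together.

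Fix $a=2$, and let $q_o(y)=Z_o(y)/(1+Z_o(y))$ be the retained fraction of result $o$.

**Lemma 6.** *Let $y$ minimize $J_{2,\tau}$, and let $z\in[0,3]^U$ satisfy $J_{2,\tau}(z)\le V_{2,\tau}+5\tau$. Then*
$$\sum_ow_o|q_o(z)-q_o(y)|\le\tau\Big(5\lambda+2\sqrt{5\lambda(1+2\|y\|_1)}\Big).$$

*Proof.* Let $H_o$ be the Kullback–Leibler divergence $\mathrm{KL}(\pi(y)\,\|\,\pi(z))$ between the distributions for $o$, including the null outcome. First-order optimality of $y$ and convexity of $\Psi$ give
$$5\tau\ge\Phi_2(z)-\Phi_2(y)-\langle\nabla\Phi_2(y),z-y\rangle=\frac1\lambda\sum_ow_oH_o.$$

Write $q=q_o(y)$ and $q'=q_o(z)$. Divergence does not increase when outcomes are merged, and it dominates squared Hellinger distance. So both $|\sqrt q-\sqrt{q'}|$ and $|\sqrt{1-q}-\sqrt{1-q'}|$ are at most $\sqrt{H_o}$. With $m_o=\min\{q,1-q\}$, it follows that
$$|q-q'|\le H_o+2\sqrt{m_oH_o}.$$

If some witness of $o$ has $y(p)\le1$, then $1-q\le e^{-\lambda}$. Otherwise $q\le\sum_p\pi_p(y)\,y(p)$. Hence
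$$\sum_ow_om_o\le\eta+\sum_u\ell_u(y)\,y_u.$$
If $y_u<3$, optimality gives $\ell_u(y)\le\tau\psi'(y_u)\le2\tau$. If $y_u=3$, then $\ell_u(y)\le rMe^{-\lambda}\le2\tau$. So $\sum_ow_om_o\le\tau(1+2\|y\|_1)$, and Cauchy–Schwarz completes the proof. ∎

The histogram mechanism sets $k=\lceil6\epsilon^{-1}\ln(M/\delta)\rceil$, so that $k\ge\lambda$. It selects $\tau$ by steps 1 and 2 of FADE. One further `GROUP BY` query computes $\sum_ow_oq_o(\hat y)$ over each bin. The mechanism adds independent Laplace noise of scale $520\,\tau\sqrt{\lambda k}/\epsilon$ to each bin.

**Theorem 4.** *The histogram mechanism is $(\epsilon,\delta)$-differentially private and uses $O(r\log^3M)$ queries. With probability at least $1-\delta$, the total bias over all bins is $O(\mu\Delta_k)+\eta$, and the noise scale is*
$$O\big((\mu\Delta_1+M^{-2})\,\epsilon^{-3/2}\log(M/\delta)\big).$$

*Proof.* **Privacy.** Let $x=x'-\{v\}$ and fix $\tau$. Let $\hat y$ and $\hat y'$ be the computed points for $x$ and $x'$. Let $z$ be $\hat y'$ without its coordinate $v$. Marking the objects of $x'$ with primes, Lemmas 1 and 3 give
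$$V\le J(z)\le J'(\hat y')\le V+5\tau.$$
Set $Z_o=0$ for results absent from $x$. For $Z'\ge Z\ge0$ we have $\frac1{1+Z}-\frac1{1+Z'}\le\ln\frac{1+Z'}{1+Z}$. Therefore
$$\sum_ow_o|q'_o(\hat y')-q_o(z)|\le\lambda\big(\Phi_2'(\hat y')-\Phi_2(z)\big)\le5\lambda\tau.$$
Apply Lemma 6 on $x$ to both $z$ and $\hat y$. The two noiseless histograms then differ in $\ell_1$ by at most
$$\tau\Big(15\lambda+4\sqrt{5\lambda(1+2\|y\|_1)}\Big),\tag{4}$$
where $y$ is the minimizer for $x$.

Whichever of $x$ and $x'$ is the input, the selected $\tau$ has score at most $181k$ on that input, except with probability $\delta$. Its score on $x$ is then at most $186k$. So $\|y\|_1\le373k$, and (4) is at most $260\tau\sqrt{\lambda k}$. For every such $\tau$, the Laplace step has privacy loss at most $\epsilon/2$. The selection costs another $\epsilon/2$.

**Accuracy.** Either $1-q_o(\hat y)\le e^{-\lambda}$, or every witness of $o$ has $\hat y(p)>1$ and so $c_o(\hat y)\ge1$. The total bias is thus at most $\eta+\sum_ow_oc_o(\hat y)$. Lemmas 4 and 5 bound this by $\eta+O(\mu\Delta_k)$. The noise bound follows from Lemma 5(b) and $\Delta_k\le k\Delta_1$. ∎

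## 5. Evaluation

We evaluate FADE against the best possible mechanism, first for joins and then for `DISTINCT`.

### 5.1 Optimality on Join Queries

Let $j=\lceil1/\epsilon\rceil$. Define $\mathrm{opt}(x)$ as the infimum of all $\alpha$ for which some $\epsilon$-private mechanism has error at most $\alpha$, with probability $0.9$, on each $x-S$ with $|S|\le j$. That mechanism may be tailored to $x$ and may take unlimited time. This is the down-neighborhood benchmark of [7, 8]. The lower bounds below adapt standard packing arguments, in particular that of [20].

**Theorem 5.** *(a) For every join query and database, FADE with $\mu=1$ and $\beta=0.1$ has error $O(\log\log M)\cdot\mathrm{opt}(x)$ with probability $0.9$.*

*(b) Let $\epsilon\ge M^{-1/2}$ and $\delta\le1/M$. Suppose an $(\epsilon,\delta)$-private mechanism for a user-level count of one table has error at most $c\cdot\mathrm{opt}(x)$, with probability $0.9$, on every database. Then $c=\Omega(\log\log M)$.*

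*Proof.* We first show $\Delta_j/2\le\mathrm{opt}(x)\le\Delta_j$. The constant output $f(x)$ gives the upper bound.

For the lower bound, let $S$ attain $\Delta_j$. Suppose a mechanism lands within $\alpha<\Delta_j/2$ of $f(x)$ with probability $0.9$ on $x$. By group privacy it does so with probability at least $0.9e^{-2}>0.1$ on $x-S$. There, such an output has error greater than $\alpha$.

(a) Combine Theorem 2 with $\Delta_k\le\lceil k/j\rceil\Delta_j$.

(b) We may assume that $c$ is a positive integer and at most $\ln M$. Let $h=2cj$. Let $x_i$ have $h$ users with $4^i$ rows each, for $1\le i\le L=\lfloor\log_4(M/h)\rfloor$. Note that $L=\Omega(\log M)$.

On $x_i$ the output lies in $[h4^i/2,\ 3h4^i/2]$ with probability $0.9$. These intervals are disjoint. By group privacy, each has probability at least $0.9e^{-\epsilon h}-h\delta$ on the empty database. Hence
$$0.9Le^{-\epsilon h}\le1+Lh\delta\le2.$$
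Since $\epsilon h\le4c$, we get $c\ge\frac14\ln(0.45L)$. ∎

### 5.2 Inherently Hard Queries

For `DISTINCT`, $\Delta_k$ charges a set of users for its share of each result's witnesses. It can therefore exceed the true loss
$$DS_k(x)=\max_{|S|\le k}\big(f(x)-f(x-S)\big).$$
We show that efficient mechanisms are unlikely to achieve the true loss.

We use one case of the planted dense subgraph ("dense versus random") conjecture [21]. Let $h=\lceil n^{0.4}\rceil$. The assumption is that no randomized polynomial-time algorithm distinguishes, with probability $1-o(1)$, between:

- the random graph $G(n,n^{-1/2})$, and
- the same graph with an independent $G(h,n^{-1/4})$ overlaid on $h$ random vertices.

The planted graph has log-density $3/8$, below the ambient $1/2$.

**Theorem 6.** *Consider user-level `COUNT(DISTINCT)` on one table with at most $n$ users. Under this assumption, no $\epsilon$-private mechanism that runs in time polynomial in $n$, the table size and $1/\epsilon$ has error at most $n^{0.04}DS_K(x)$, with $K=\lceil n^{0.04}/\epsilon\rceil$, with probability $0.9$ on every database.*

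*Proof.* Given a graph, make each vertex a user who holds its incident edges as values. The answer is $|E|$, and deleting $S$ loses exactly the edges inside $S$. Take $\epsilon=1/h$, so that $K=\Theta(n^{0.44})$.

In $G(n,n^{-1/2})$, a set of $2K$ vertices spans at most $K$ edges in expectation. By a Chernoff bound, it spans $3K\log_2n$ or more with probability at most $n^{-3K}$. A union bound shows that with high probability no such set does.

**Unplanted case.** The allowed error is $O(n^{0.48}\log n)$. So the output is below $|E|-n^{0.55}/8$ with probability at most $0.1$.

**Planted case.** With high probability the planted set $P$ spans at least $n^{0.55}/4$ edges. Deleting $K$ further users $S$ from $x-P$ loses only ambient edges inside $S\cup P$. The allowed error on $x-P$ is therefore also $O(n^{0.48}\log n)$. So on $x-P$, the output is below $|E|-n^{0.55}/8$ with probability at least $0.9$. By group privacy, this happens on $x$ with probability at least $0.9/e>0.3$.

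Running the mechanism $O(\log n)$ times on $x$ distinguishes the two cases. ∎

### 5.3 Limitations and Extensions

FADE's overhead is a polylogarithmic factor with large constants, whereas FLEX's measured overhead is a fraction of a percent. Proposition 1 shows that FLEX's metrics are insufficient, but it does not show that many probes are needed. The optimality claim concerns scalar join queries; we do not claim that Theorem 4 is optimal.

Signed sums are differences of two positive queries. The size of a left join is $|A\bowtie B|+|A|-|A\ltimes B|$, a combination of three. FADE applies to each term, and the errors add. General nested negation and joins on computed aggregates are outside our model.

## 6. Related Work

Kasiviswanathan et al. [5] and Chen and Zhou [6] introduced linear programs for private subgraph and join counts. Soft deletion is a smoothed and regularized form of the dual of the truncation program in [5, 7]. Reweighting rows to obtain stability goes back to wPINQ [2], whose weights rescale the answer even when contributions are small.

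Selecting a threshold with the sparse vector technique follows [7, 20]. Our score resembles the normalized differences in the generalized exponential mechanism of Raskhodnikova and Smith [15].

Log-sum-exp smoothing is standard [13], and update (1) is a generalized conditional gradient step [14]. The usual bounds for this step depend on a global smoothness constant, which here grows with the largest contribution. Inequality (3) removes that dependence.

Aden-Ali et al. [11] give a nearly linear time Lipschitz extension with stretch one for sums over graph edges. They also give a node-stable graph projection, which we do not generalize. DP-S4S [10] samples the joined rows before solving the truncation program, trading sampling error for speed. Dong, Sun and Yi [9] treat vector-valued join queries with quadratically constrained programs. Their guarantee depends on the $\ell_2$ norm of a user's contribution, which can be smaller than the $\ell_1$ norm used in Theorem 4.

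For queries with projection, R2T [7] has error governed by the total weight of the results in which one user takes part. Knop and Steinke [23] give guarantees of this kind for distinct counts. Our $\Delta_1$ is at most that quantity.

Linder et al. [22] show that privately evaluating an arbitrary black-box function can require superpolynomially many evaluations. FADE avoids this by using the witness structure of SQL queries and their ability to return every user's load at once.

## 7. Conclusion

Counts and sums over joins can be released with pure differential privacy and the best possible optimality ratio, using polylogarithmically many ordinary SQL aggregates. The same mechanism matches algebraic non-private counting algorithms up to polylogarithmic factors. It remains open whether a constant number of queries of comparable cost suffices, and whether histograms admit optimal error at the same overhead.

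## References

[1] N. Johnson, J. P. Near, D. Song. Towards practical differential privacy for SQL queries. *PVLDB* 11(5), 2018. arXiv:1706.09479.

[2] D. Proserpio, S. Goldberg, F. McSherry. Calibrating data to sensitivity in private data analysis. *PVLDB*, 2014.

[3] W. Dong, K. Yi. Residual sensitivity for differentially private multi-way joins. *SIGMOD*, 2021. Also: A nearly instance-optimal differentially private mechanism for conjunctive queries. *PODS*, 2022.

[4] Y. Tao, X. He, A. Machanavajjhala, S. Roy. Computing local sensitivities of counting queries with joins. *SIGMOD*, 2020.

[5] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

[6] S. Chen, S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. *SIGMOD*, 2013.

[7] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. *SIGMOD*, 2022. Extended version with OPT²: *ACM TODS*, 2024, doi:10.1145/3697831.

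[8] J. Fang, W. Dong, K. Yi. Shifted Inverse: a general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

[9] W. Dong, D. Sun, K. Yi. Better than composition: how to answer multiple relational queries under differential privacy. *SIGMOD*, 2023.

[10] Y. Qiu, X. Xiao, Y. Yang. DP-S4S: Accurate and scalable select-join-aggregate query processing with user-level differential privacy. *SIGMOD*, 2026. arXiv:2603.14994.

[11] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[12] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[13] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[14] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 2015.

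[15] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*, 2016.

[16] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.

[17] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[18] M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981. Also: M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: Questions asked frequently. *PODS*, 2016.

[19] T. J. Green, G. Karvounarakis, V. Tannen. Provenance semirings. *PODS*, 2007.

[20] W. Dong, K. Yi. Universal private estimators. *PODS*, 2023.

[21] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities. *STOC*, 2010. Also: E. Chlamtáč, M. Dinitz, R. Krauthgamer. Everywhere-sparse spanners via dense subgraphs. *FOCS*, 2012.

[22] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

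[23] A. Knop, T. Steinke. Counting distinct elements under person-level differential privacy. *NeurIPS*, 2023.

[24] M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993. Also: N. E. Young. Sequential and parallel algorithms for mixed packing and covering. *FOCS*, 2001.
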